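# Approximate Solution of Closed-Loop Min–Max MPC in a Polynomial Number of Scenario Tree Sweeps

Claude

*Autonomous unpublished manuscript*

***Abstract*—Closed-loop min–max model predictive control (MPC) for polytopic systems with quadratic cost is a convex program on a scenario tree. Structured solvers work by Riccati type sweeps over this tree, but known bounds on the number of sweeps grow exponentially with the horizon or depend on the conditioning of the system. In this note, we give a deterministic method whose number of sweeps is polynomial in the horizon and in the state and control dimensions, polylogarithmic in the numbers of vertices and constraints, and linear in $1/\varepsilon$. In exact arithmetic, the bound is independent of the numerical data, and no stabilizability is assumed. Without constraints, the method attains the optimal cost up to a factor $1+\varepsilon$. With two-sided linear constraints and a prescribed cost level, it meets both up to a factor $1+\varepsilon$ or shows that the level is unattainable. Each sweep still visits the whole tree. We also show that, without constraints, suitable scenario probabilities make the stochastic linear quadratic controller min–max optimal up to a factor $6N^2n_u$, for horizon $N$ and $n_u$ controls. The same probabilities serve all initial states, offsets and scenario dependent references, and for this class the factor is sharp up to a constant.**

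***Index Terms*—Convex programming, model predictive control (MPC), parallel algorithms, Riccati recursion, robustness, scenario trees.**

## I. Introduction

Model predictive control (MPC) computes feedback by solving an optimal control problem at every sampling instant. When the model is uncertain, one may optimize against the worst case. The closed-loop formulation [2] does so while allowing future controls to react to past disturbances. For piecewise linear costs, it leads to a linear program on a tree of scenarios [3], [4]. Diehl [1] showed that polytopic systems with convex costs admit the same tree formulation, and that quadratic costs give a quadratically constrained quadratic program (QCQP).

Diehl proposed to solve this QCQP by an interior-point method. Each iteration is one Riccati sweep over the node set $\mathcal V$ of the tree [5], and such sweeps parallelize well [6]. He inferred an effort linear in $|\mathcal V|$ from the premise that few iterations are needed. The standard theory, however, only bounds their number by a multiple of $\sqrt{|\mathcal V|}\log(1/\varepsilon)$ [7], which is exponential in the horizon. For central paths of linear programs, the square root is nearly attained [8].

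Later work has not, to our knowledge, closed this gap. Reweighted least squares methods for $\ell_\infty$ regression reduce the exponent to $1/3$ at fixed accuracy [9]. Linear programs of small treewidth can be solved in nearly linear time [10], and decomposable convex programs with nearly linearly many oracle calls [11], but the number of sequential steps remains a power of the problem size. The parallel time in [12] is polylogarithmic only for trees of bounded depth. First-order methods depend on a condition number that can be exponential in the horizon. The customary remedy, a prestabilizing linear gain, may be unavailable, because nonlinear feedback can be strictly more powerful under time-varying uncertainty [13]. For switched systems, gains that depend on past modes recover stabilizability [14]. We need a quantitative statement of this kind that also covers systems that cannot be stabilized.

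In this note, we show that a number of sweeps *polylogarithmic* in $|\mathcal V|$ suffices for any fixed relative accuracy and fixed dimensions, whatever the numerical data (Theorem 6.2). Constraints are met up to the same relative tolerance. The main tool is a worst-case analog of the completion of squares in linear quadratic (LQ) control (Theorem 4.1). We also determine, up to a constant factor, how well a single stochastic LQ controller can approximate unconstrained min–max tracking on a tree (Theorem 3.1 and Proposition 3.2). This extends the theorems of Kiefer and Wolfowitz [19] and of Kadec and Snobar [20] from one decision stage to many. The bound involves the number of variables along one scenario in place of their total number.

Several ingredients are borrowed. Preconditioning in a maximum norm, followed by a first-order method, is the plan of the maximum flow algorithms in [15], [16]. Our first-order method uses Sherman's regularizer [17]; see also [18]. The determinant exchange in Section VI is due to Awerbuch and Kleinberg [21]. Reading a feedback gain from a second moment matrix is standard in LQ control [24]. What is new here is the preconditioner for arbitrary tree structured dynamics, its construction by few sweeps, and the bounds of Section III.

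## II. Min–Max MPC on a Scenario Tree

We consider systems

$$x_{k+1}=Ax_k+Bu_k+c,\qquad x_k\in\mathbb R^{n_x},\quad u_k\in\mathbb R^{n_u},$$

where $(A|B|c)$ varies in a polytope with $n_f\ge2$ vertices. The horizon is $N\ge1$. The stage cost is $x^TQx+u^TRu$ and the terminal cost is $x^TQ_Nx$, with $Q,R,Q_N$ positive semidefinite.

At each stage, including the terminal one, we allow at most $m$ constraints of the form

$$|g(x,u)|\le1,\qquad g\text{ affine}.\tag{1}$$

Every bounded polyhedron with interior points can be written in this way, by adding to each inequality a redundant opposite bound. A tolerance in (1) is thus relative to the range of the constrained quantity.

By [1, Theorem 4.2], the closed-loop min–max problem is equivalent to the following one. Take the tree of all vertex sequences of length at most $N$, and choose a control at every inner node. Minimize the largest total cost of a scenario, subject to (1) at all nodes. We denote the optimal value by $V^*$.

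It is convenient to work in slightly greater generality. A *tree system* is a finite rooted tree in which node $j$ carries a vector $\xi_j=(x_j,u_j)$ of dimension at most $n$. Either part may be empty. The dynamics are

$$x_j=F_j\xi_{p(j)},\tag{2}$$

where $p(j)$ is the parent of $j$. Node $j$ has output $C_j\xi_j$ and cost $\|C_j\xi_j\|^2$. Unmarked norms are Euclidean. Appending the constant $1$ to the state brings the MPC dynamics into this form, with $n=n_x+n_u+1$.

Let $\Omega$ be the set of leaves, and let every path from the root contain at most $h$ nodes. We identify a leaf $\omega$ with its path and write $j\in\omega$. A *trajectory from $i$* is a solution $f=(\xi_j)$ of (2) on the subtree rooted at $i$, with arbitrary $\xi_i$. Its worst-case cost $J_i(f)$ is the largest cost of a path from $i$ to a leaf. The minimum of $J_i$ for given $x_i=x$ is the cost-to-go $V_i(x)$.

A *matrix sweep* is one pass from the leaves to the root and back, with a bounded number of sums, products and factorizations of matrices of order $O(n)$ per edge. The tree Riccati recursion is an example. A *vector sweep* uses only vector operations and matrix–vector products. The two cost $O(n^3)$ and $O(n^2)$ operations per node, and nodes of equal depth can be processed in parallel. We assume exact real arithmetic, including square roots and exponentials.

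## III. Approximation of Min–Max MPC by One Stochastic LQ Problem

In this section, there are no constraints, but we allow arbitrary offsets and references at the nodes. The dynamics are $x_j=F_j\xi_{p(j)}+c_j$ and the costs are $\|C_j\xi_j-r_j\|^2$. Each path has at most $N$ nodes with controls, each of dimension at most $n_u$, where $N,n_u\ge1$.

Given positive probabilities $w_\omega$ on the leaves, one Riccati recursion minimizes the expected cost. Its solution can be poor in the worst case. Suppose a scalar control has output $u+1$ in $M\ge1$ scenarios and $\sqrt M\,u$ in one more. Uniform probabilities give $u=-1/2$ and worst-case cost $M/4$, whereas $u=0$ has cost $1$. We now show that good probabilities always exist.

Stack the outputs along the path $\omega$, minus their references, into a vector $y_\omega$. For $y=(y_\omega)_{\omega\in\Omega}$, put

$$\|y\|_\infty=\max_\omega\|y_\omega\|,\qquad \langle y,y'\rangle_w=\sum_\omega w_\omega\, y_\omega^Ty'_\omega .$$

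The attainable vectors $y$ form an affine space $e+E$. Only $e$ depends on the initial state, the offsets and the references. Let $P$ be the $w$-orthogonal projection onto $E$. Minimizing the expected cost gives $(I-P)e$, and this equals $(I-P)y^*$ for any min–max optimal $y^*$. It therefore suffices to bound $P$ in the norm $\|\cdot\|_\infty$.

Let $E_j\subseteq E$ be generated by the controls in the subtree of $j$. Its elements vanish on all paths that avoid $j$. Hence the spaces $E_c$ of the children $c$ of $j$ are mutually orthogonal. Let $H_j$ be the orthogonal complement of their sum in $E_j$. Then $\dim H_j\le\dim u_j$, and $E$ is the orthogonal sum of all $H_j$.

Let $W_j=\sum_{\omega\ni j}w_\omega$. Choose a basis $(q^{j,a})_a$ of $H_j$ that is orthonormal for the conditional inner product $\langle\cdot,\cdot\rangle_w/W_j$, and define

$$\rho_\omega(w)=\sum_{j\in\omega}\sum_a\|q^{j,a}_\omega\|^2 .$$

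Such bases can be obtained by Gram–Schmidt from fixed bases, so $\rho_\omega$ is continuous for $w>0$. Moreover,

$$\bar\rho(w):=\sum_\omega w_\omega\rho_\omega(w)=\sum_jW_j\dim H_j\le Nn_u .\tag{3}$$

By (3), the continuous map

$$w_\omega\ \mapsto\ \frac{w_\omega\rho_\omega(w)}{2Nn_u}+\frac1{|\Omega|}\left(1-\frac{\bar\rho(w)}{2Nn_u}\right)$$

sends the set of probability vectors with all entries at least $1/(2|\Omega|)$ into itself. Brouwer's theorem gives a fixed point. There the first term is at most $w_\omega$, so

$$\rho_\omega(w)\le2Nn_u\qquad\forall\omega\in\Omega.\tag{4}$$

For this $w$, write $Py=\sum_{j,a}\alpha_{j,a}q^{j,a}$. Bessel's inequality for the conditional probabilities gives $\sum_a\alpha_{j,a}^2\le\|y\|_\infty^2$ at every node $j$. At most $N$ nodes contribute to $(Py)_\omega$. Cauchy–Schwarz and (4) now give

$$\|(Py)_\omega\|^2\le N\|y\|_\infty^2\,\rho_\omega\le2N^2n_u\|y\|_\infty^2 .$$

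The ratio of worst-case costs is thus at most $(1+N\sqrt{2n_u})^2\le6N^2n_u$. The argument also applies to every subtree with its conditional probabilities, since its bases are unchanged and $\rho_\omega$ only loses terms. We have proved the following.

**Theorem 3.1 (Universal Scenario Probabilities):** For every unconstrained tree system as above, there are positive scenario probabilities, depending only on the matrices $F_j$ and $C_j$, with the following property. From every node and state, and for all offsets and references, any minimizer of the conditional expected cost has worst-case cost at most

$$(1+N\sqrt{2n_u})^2\le6N^2n_u$$

times the min–max optimum.

To see that the factor has the right order, let $d=n_u\ge2$ and consider

$$x_0=0,\qquad x_k=x_{k-1}+\theta_k^Tu_{k-1},\qquad\theta_k\in\{-1,1\}^d,\tag{5}$$

so that $n_f=2^d$. The only cost is $(x_N-r_\omega)^2$, where $\omega=(\theta_1,\dots,\theta_N)$. Suppose controls that are linear in $r\in\mathbb R^\Omega$ achieve at most $\alpha$ times the optimal cost for every $r$. Their terminal states are $Pr$ for some matrix $P$ with range in $E$. Every $r\in E$ must be tracked exactly, so $P$ is a projection onto $E$. Comparison with zero controls gives $\|I-P\|_\infty\le\sqrt\alpha$.

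We average over symmetries, following [23] and its application to diamond graphs in [22]. Consider the group of permutations of $\Omega$ that multiply each $\theta_k$ componentwise by a sign vector depending on $\theta_1,\dots,\theta_{k-1}$. For each $k$ and each nonempty $S\subseteq\{1,\dots,d\}$, let $U_{k,S}$ consist of the products of $\prod_{a\in S}\theta_{k,a}$ with arbitrary functions of $\theta_1,\dots,\theta_{k-1}$. Together with the constants, these are $1+N(n_f-1)$ mutually orthogonal invariant subspaces. The space $E$ is the sum of those with $|S|=1$.

The orbit of a pair of distinct scenarios is determined by the first stage $k$ at which they differ and by the componentwise product $\theta_k\theta_k'$. Equal pairs form one more orbit. The matrices commuting with the group therefore form a space of dimension at most $1+N(n_f-1)$. This space is spanned by the orthogonal projectors onto the subspaces just listed, so all its members are symmetric. Consequently, the group average $\bar P$ of $P$ is the orthogonal projection onto $E$, and $\|I-\bar P\|_\infty\le\sqrt\alpha$.

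With expectations taken for the uniform distribution,

$$(\bar Pr)_\omega=\sum_{k=1}^N\theta_k^T\,\mathbb E\big[\theta_k'\,r_{\omega'}\ \big|\ \theta'_i=\theta_i\text{ for }i<k\big].$$

Consider the row of the scenario $(\mathbf 1,\dots,\mathbf 1)$, and put $\sigma(\theta)=\mathbf 1^T\theta$. There are $n_f^{N-k}$ scenarios that first leave it at stage $k$ with a given $\theta\ne\mathbf 1$. Each has the entry

$$n_f^{\,k-1-N}\big(\sigma(\theta)+t_k\big),\qquad t_k=d\sum_{i=1}^{k-1}n_f^{-i}\le d/3 .$$

Let $s=\sum_\theta|\sigma(\theta)|\ge2d$. Pairing $\theta$ with $-\theta$ for $\theta\ne\pm\mathbf 1$, and treating $-\mathbf 1$ separately, gives

$$\sum_{\theta\ne\mathbf 1}|\sigma(\theta)+t_k|\ge(s-2d)+\tfrac23d\ge s/3 .$$

Hölder's inequality gives $s/n_f\ge(\mathbb E\sigma^2)^{3/2}(\mathbb E\sigma^4)^{-1/2}\ge\sqrt{d/3}$. The absolute off-diagonal entries of the row thus sum to at least $(N/3)\sqrt{d/3}$. This proves the matching lower bound.

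**Proposition 3.2 (Sharpness):** For system (5) with $n_u\ge2$, no controller that is linear in the scenario dependent references guarantees a factor smaller than $N^2n_u/27$ for all references.

The proof of Theorem 3.1 does not compute the probabilities. We next derive a linear feedback by a different argument, which can be turned into an algorithm.

## IV. Completion of Squares in the Worst Case

We return to the homogeneous system (2) and first remove all directions that do not affect the cost.

Proceed from the leaves upward, and suppose matrices $Z_c$ are given for the children of $j$. A block Cholesky factorization that eliminates $u$ first gives

$$\|C_j\xi\|^2+\sum_c\|Z_cF_c\xi\|^2=\|Z_jx\|^2+\|Y_ju+Y_j'x\|^2,$$

where $Z_j$ and $Y_j$ have full row rank and may be empty. Put $\bar x_j=Z_jx_j$ and $\bar u_j=Y_ju_j+Y_j'x_j$. The left side vanishes when these two vectors do. Hence the output of $j$ and the new states of its children are linear functions of $(\bar x_j,\bar u_j)$.

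This defines a new tree system. Every original trajectory gives a new one with the same outputs. Conversely, given $x_i$, every new trajectory starting from $Z_ix_i$ arises in this way, because we can solve successively for the $u_j$. The transformation takes one matrix sweep. Dropping the bars, we may assume that the system is *normalized*:

$$\|\xi\|^2=\|C_j\xi\|^2+\sum_c\|F_c\xi\|^2\qquad\text{for all }j\text{ and }\xi.\tag{6}$$

Summing (6) over the subtree of $i$ gives $\sum_j\|C_j\xi_j\|^2=\|x_i\|^2+\sum_j\|u_j\|^2$. Thus $\sqrt{J_i}$ is a norm on the trajectories from $i$, and

$$\|\xi_i\|^2\le|\Omega|\,J_i(f).\tag{7}$$

Also, $J_i(f)\le\|\xi_i\|^2$ if all controls strictly below $i$ vanish. The set

$$\mathcal B_i=\{\xi_i(f):J_i(f)\le1\}$$

is therefore compact and contains the unit ball.

We call a finite family $(f^{i,a})_a$ of trajectories from $i$ a *$\mu$-cover at $i$* if

$$\sum_aJ_i(f^{i,a})\le\mu,\qquad \xi\xi^T\preceq\sum_a\xi_i(f^{i,a})\,\xi_i(f^{i,a})^T\quad\forall\xi\in\mathcal B_i.\tag{8}$$

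The Kiefer–Wolfowitz theorem [19] states that a compact set $\mathcal B$ spanning $\mathbb R^d$ carries a finitely supported probability measure whose second moment matrix $M$ satisfies $\xi^TM^{-1}\xi\le d$ on $\mathcal B$. Apply it to $\mathcal B_i$. For each support point, of probability $\lambda_a$, choose a trajectory of cost at most $1$ and multiply it by $\sqrt{n\lambda_a}$. This gives an $n$-cover at every node.

Now suppose that every node has a $\mu$-cover, and put $\beta=h\mu$. At node $j$, we add the second moments of all cover trajectories that pass through it:

$$\Gamma_j=\sum_{i\text{ ancestor of or equal to }j}\ \sum_a\xi_j(f^{i,a})\,\xi_j(f^{i,a})^T.\tag{9}$$

These matrices are positive definite and have three properties:

$$\xi_j(f)^T\Gamma_j^{-1}\xi_j(f)\le J_j(f)\quad\text{for every trajectory }f\text{ from }j,\tag{10a}$$

$$F_c\Gamma_jF_c^T\preceq\Gamma_c^{xx}\quad\text{for every child }c\text{ of }j,\tag{10b}$$

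$$\sum_{j\in\omega}\operatorname{tr}(C_j\Gamma_jC_j^T)\le\beta\quad\text{for every }\omega\in\Omega.\tag{10c}$$

Here superscripts denote blocks. Property (10a) follows from the cover at $j$ and homogeneity. Property (10b) holds because every trajectory counted at $j$ is also counted at $c$. For (10c), each of the at most $h$ covers that start on $\omega$ contributes at most $\mu$. In particular, the losses of the stages add up and do not multiply.

Define a gain $K_j$ and an invertible scaling $S_j$ by

$$K_j=\Gamma_j^{ux}(\Gamma_j^{xx})^{-1},\qquad S_jS_j^T=\Gamma_j^{uu}-K_j\Gamma_j^{xu},$$

and introduce new inputs $v_j$ through

$$u_j=K_jx_j+S_jv_j.\tag{11}$$

The Schur complement formula gives

$$s_j:=\xi_j^T\Gamma_j^{-1}\xi_j=x_j^T(\Gamma_j^{xx})^{-1}x_j+\|v_j\|^2.\tag{12}$$

Since $\xi_j\xi_j^T\preceq s_j\Gamma_j$, property (10b) implies $x_cx_c^T\preceq s_j\Gamma_c^{xx}$. Hence $s_c\le s_j+\|v_c\|^2$. Also, $\|C_j\xi_j\|^2\le s_j\operatorname{tr}(C_j\Gamma_jC_j^T)$. On any path $\pi$ from $i$ to a leaf, (10c) therefore yields

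$$\sum_{j\in\pi}\|C_j\xi_j\|^2\le\beta\Big(s_i+\sum_{j\in\pi\setminus\{i\}}\|v_j\|^2\Big).\tag{13}$$

Note that (13) uses only positive definiteness, (10b) and (10c). Finally, (10a) and (12) give $\|v_j\|^2\le J_j\le J_i$ for $j$ in the subtree of $i$. Applied to an optimal trajectory, they also give $x^T(\Gamma_i^{xx})^{-1}x\le V_i(x)$. We have obtained the following result.

**Theorem 4.1 (Worst-Case Completion of Squares):** Every normalized tree system admits a change of inputs (11) with the following property, for $\beta=hn$. For every node $i$, every trajectory $f$ from $i$, and every path $\pi$ from $i$ to a leaf,

$$\max_j\|v_j\|^2\le J_i(f),\qquad\sum_{j\in\pi}\|C_j\xi_j\|^2\le\beta\Big(V_i(x_i)+\sum_{j\in\pi}\|v_j\|^2\Big).\tag{14}$$

Any system of $\mu$-covers gives such a change of inputs with $\beta=h\mu$.

Setting $v=0$ shows that the linear feedback $u_j=K_jx_j$ is within a factor $\beta$ of the min–max optimum from every node and state. For computation, the point of (14) is that all trajectories of cost at most $1$ have their inputs in a product of unit balls, on which the path costs are polynomially bounded.

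## V. Minimization Over a Product of Balls

Let $D=\prod_jD_j$, where each $D_j$ is a Euclidean unit ball or a nonempty closed box contained in one. For $v\in D$, let $v_\omega=(v_j)_{j\in\omega}$ and $\delta_\omega(v,v')=\|v_\omega-v'_\omega\|/\sqrt h$. We want to approximate

$$\varphi^*=\min_{v\in D}\max_{\omega\in\Omega}\varphi_\omega(v),\qquad\varphi_\omega(v)=\|z_\omega(v_\omega)\|^2,$$

where the maps $z_\omega$ are affine. Suppose that, on $D$,

$$\|z_\omega(v_\omega)\|\le\eta,\qquad\|z_\omega(v_\omega)-z_\omega(v'_\omega)\|\le\eta\,\delta_\omega(v,v').\tag{15}$$

Divide all $\varphi_\omega$ by $2\eta^2$. Then $0\le\varphi_\omega\le1$, the difference of $\varphi_\omega$ at two points is at most $\delta_\omega$, and its linearization error is at most $\delta_\omega^2$. The functions $\psi_\omega(v)=\|v_\omega\|^2/h$ take values in $[0,1]$, and their differences are at most $2\delta_\omega$.

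Superscript $t$ on $\varphi$ or $\psi$ denotes evaluation at $v^t$. Inner products in this section are sums over $\omega$. Starting from $a^0=0$, we define

$$a^t=\sum_{s=1}^{t-1}\varphi^s+\varphi^{t-1}-2\psi^{t-1}\quad(t\ge1),\qquad w^t_\omega=\frac{\exp(a^t_\omega/200)}{\sum_{\omega'}\exp(a^t_{\omega'}/200)},\tag{16a}$$

$$v^t=\arg\min_{v\in D}M_t(v),\qquad M_t(v)=\sum_{s=1}^t\langle w^s,\hat\varphi^s(v)\rangle+2\langle w^t,\psi(v)\rangle,\tag{16b}$$

where $\hat\varphi^s$ is the linearization of $\varphi$ at $v^{s-1}$.

The minimization separates over the nodes. Let $G_j$ be the gradient of the first sum with respect to $v_j$, and let $W_j=\sum_{\omega\ni j}w^t_\omega$. Then $v_j^t$ is the projection of $-hG_j/(4W_j)$ onto $D_j$. In our applications, $z_\omega$ consists of scaled outputs of a tree system along $\omega$. Values are then found by forward simulation and weighted gradients by the adjoint recursion. One iteration takes a bounded number of vector sweeps.

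For the analysis, put $\delta^t=\delta(v^t,v^{t-1})$ and $d_t=\langle w^{t-1},(\delta^t)^2\rangle$. Write $\Delta\varphi^t=\varphi^t-\varphi^{t-1}$, and define $\Delta\psi^t$ likewise. All entries of $a^{t+1}-a^t$ have absolute value at most $5$. Hence both $w^t$ and $w^{t+1}$ are at most $\frac54w^{t-1}$ componentwise.

Optimality of $v^{t-1}$ for the quadratic function $M_{t-1}$ gives $M_{t-1}(v^t)\ge M_{t-1}(v^{t-1})+2d_t$. Since $\hat\varphi^t(v^t)\ge\varphi^t-(\delta^t)^2$, it follows that

$$M_t(v^t)\ge M_{t-1}(v^{t-1})+\tfrac34d_t+\langle w^t,\varphi^t\rangle+2\langle w^t-w^{t-1},\psi^t\rangle.$$

We have $M_0(v^0)\ge0$ and, by convexity, $M_T(v^T)\le T\varphi^*+2$. Put

$$b_t=\langle w^t,\varphi^t\rangle-2\langle w^{t-1},\Delta\psi^t\rangle .$$

Summing over $t$, with a summation by parts in the last term, we obtain

$$\sum_{t=1}^Tb_t\le T\varphi^*+4-\tfrac34\sum_{t=1}^Td_t.\tag{17}$$

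Next, let $\Phi(a)=200\ln\sum_\omega\exp(a_\omega/200)$, and let $\kappa_t=\mathrm{KL}(w^{t+1}\|w^t)$ be the relative entropy. Then

$$\Phi(a^{t+1})-\Phi(a^t)=\langle w^{t+1},a^{t+1}-a^t\rangle-200\kappa_t.\tag{18}$$

For $t=0$, the inner product is at most $1$. For $t\ge1$, we have $a^{t+1}-a^t=\varphi^t+\Delta\varphi^t-2\Delta\psi^t$, so the inner product equals

$$\begin{aligned}b_t&+\big[\langle w^{t+1},\varphi^t\rangle-\langle w^t,\varphi^{t-1}\rangle\big]\\&+\langle w^{t+1}-w^t,\Delta\varphi^t-2\Delta\psi^t\rangle-2\langle w^t-w^{t-1},\Delta\psi^t\rangle.\end{aligned}\tag{19}$$

The brackets telescope to at most $2$. For the last two terms, Cauchy–Schwarz and the inequality $\sum_\omega(\sqrt{w_\omega}-\sqrt{w'_\omega})^2\le\mathrm{KL}(w\|w')$ give

$$\langle w-w',e\rangle^2\le2\,\mathrm{KL}(w\|w')\,\langle w+w',e^2\rangle .$$

In both terms, $|e|\le5\delta^t$ componentwise. Their sum is therefore at most

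$$\sqrt{125\kappa_td_t}+\sqrt{125\kappa_{t-1}d_t}\le\tfrac34d_t+84(\kappa_t+\kappa_{t-1}).$$

Now sum (18) over $t=0,\dots,T$ and use (17). The terms $d_t$ cancel, and each $\kappa_t$ has a coefficient of at most $168-200<0$. Thus

$$\Phi(a^{T+1})\le200\ln|\Omega|+T\varphi^*+7 .$$

On the other hand, convexity gives $\Phi(a^{T+1})\ge T\max_\omega\varphi_\omega(\bar v)-3$ for the average $\bar v$ of $v^1,\dots,v^T$. Undoing the scaling, we arrive at the following lemma.

**Lemma 5.1 (Convergence on a Product of Balls):** Under (15), $T$ iterations of (16) give a point $\bar v\in D$ with

$$\max_\omega\varphi_\omega(\bar v)\le\varphi^*+\frac{2\eta^2(200\ln|\Omega|+10)}{T}.$$

## VI. Solution of the Tree Sparse QCQP by Polynomially Many Sweeps

We first compute covers, from the deepest level to the root. Let the system be normalized, and put

$$\ell=\ln(2|\Omega|),\qquad\beta=4hn^2 .$$

Suppose that $4n^2$-covers are known at all strict descendants of $i$. Let $d=\dim\xi_i$; there is nothing to do if $d=0$.

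We maintain trajectories $f^1,\dots,f^d$ from $i$, each of cost at most $1$, whose vectors $\xi_i(f^a)$ are the columns of an invertible matrix $X$. Initially $X=I$, with zero controls below $i$. The trajectories $2\sqrt n\,f^a$ serve as a tentative cover at $i$. Their costs sum to at most $4n^2$.

Form (9) on the subtree of $i$, using the tentative cover and the known ones. All $\Gamma_j$ are positive definite, (10b) and (10c) hold, and (10a) holds strictly below $i$. At those nodes we use the inputs (11). At $i$ itself, we parameterize the whole vector by

$$\xi_i=X\lambda,\qquad v_i=\lambda/(2\sqrt n).$$

Since $\Gamma_i=4nXX^T$, we have $s_i=\|v_i\|^2$. By (13), the stacked path outputs satisfy (15) with $\eta^2=\beta h$.

For each $a=1,\dots,d$, apply Lemma 5.1 to minimize $J_i$, with additive error at most $1$, over the set

$$\lambda_a=2,\qquad\|\lambda\|_\infty\le2,\qquad\|v_j\|\le1\quad(j\ne i).\tag{20}$$

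The conditions on $\lambda$ describe a box for $v_i$ inside the unit ball. Each run takes $O(\beta h\ell)$ vector sweeps. Performed together, the $d$ runs take $O(\beta h\ell)$ matrix sweeps. There are two outcomes.

1. Some run $a$ returns a trajectory $f$ with $J_i(f)\le2$. We replace $f^a$ by $f/\sqrt2$ for one such $a$, update (9), and repeat. This multiplies $|\det X|$ by $\sqrt2$.
2. No run does. Then every trajectory in each set (20) has cost greater than $1$, and we stop.

In the second case, the tentative cover is valid. Indeed, suppose that a trajectory of cost at most $1$ had $\|\lambda\|_\infty\ge2$. After scaling it down and possibly changing its sign, we would have $\lambda_a=2=\|\lambda\|_\infty$ for some $a$. Its other inputs lie in the unit balls by (10a) and (12), so it would belong to (20), a contradiction. Every $X\lambda\in\mathcal B_i$ therefore has $\|\lambda\|^2\le4n$, which gives (8).

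By (7) and Hadamard's inequality, $|\det X|\le|\Omega|^{n/2}$. The first outcome can thus occur at most $n\log_2|\Omega|$ times. Nodes of equal depth have disjoint subtrees and are treated simultaneously, and there are at most $h$ levels. This proves the following lemma.

**Lemma 6.1 (Computation of the Feedback):** For any tree system, the normalization and a change of inputs satisfying (14) with $\beta=4hn^2$ can be computed in $O(h^3n^3\ell^2)$ matrix sweeps.

We now apply this to the MPC problem, first without constraints. Let $J^0$ be the worst-case cost for $v=0$. By (14), $V^*\le J^0\le\beta V^*$. If $J^0=0$, we are done. Otherwise, start with $\gamma=J^0$.

Whenever $\gamma\ge V^*$, the optimal inputs satisfy $\|v_j\|\le\sqrt\gamma$. Divide inputs and outputs by $\sqrt\gamma$. By (14), each stacked path output then has a constant part of norm at most $\sqrt\beta$ and a linear part of operator norm at most $\sqrt\beta$. So (15) holds with $\eta=2\sqrt{\beta h}$.

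Run Lemma 5.1 with error $\gamma/4$ in the original cost. If the result is at most $\gamma/2$, halve $\gamma$ and repeat. This preserves $\gamma\ge V^*$ and happens at most $\log_2\beta$ times. Otherwise $V^*>\gamma/4$, and a final run with error $\varepsilon\gamma/4$ gives cost at most $(1+\varepsilon)V^*$.

With constraints, fix a cost level $\gamma>0$ and form an enlarged tree system as follows.

- Divide all original costs by $2\gamma$.
- For every constraint $g$ at node $j$, attach to $j$ a leaf with state $g(x_j,u_j)$ and cost $g(x_j,u_j)^2/2$.
- Attach to every terminal node a leaf without variables, which represents its scenario.

Then $h=N+2$ and $|\Omega|\le(m+1)|\mathcal V|$. Any feasible control tree of cost at most $\gamma$ has cost at most $1$ in the enlarged system. After applying Lemma 6.1, its inputs therefore lie in the product of unit balls.

If $v=0$ has enlarged cost greater than $\beta$, then (14) shows that no such control tree exists. Otherwise, let $\varphi_\omega$ be the original scenario cost divided by $\gamma$ at a scenario leaf, and $g(x_j,u_j)^2$ at a constraint leaf. Each $\varphi_\omega$ is twice the squared norm of a part of the path output, so (15) holds with $\eta^2=8\beta h$.

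Run Lemma 5.1 with error $\varepsilon$. If $\max_\omega\varphi_\omega(\bar v)\le1+\varepsilon$, return the corresponding controls. If not, then $\varphi^*>1$, and the level $\gamma$ is unattainable. We have shown the main result of this note.

**Theorem 6.2 (Min–Max MPC by Polynomially Many Sweeps):** Consider the problem of Section II, with arbitrary vertex matrices and positive semidefinite costs. Let $0<\varepsilon\le1$,

$$n=n_x+n_u+1,\qquad L=N\ln n_f+\ln(m+2).$$

In exact arithmetic, after $O(N^3n^3L^2)$ matrix sweeps that do not depend on $x_0$, the following hold for every $x_0$.

1. Without constraints, $O\big(N^2n^2L(\varepsilon^{-1}+\ln(Nn))\big)$ vector sweeps give a control tree of worst-case cost at most $(1+\varepsilon)V^*$.
2. With constraints (1) and a level $\gamma>0$ fixed before the matrix sweeps, $O(N^2n^2L/\varepsilon)$ vector sweeps either give a control tree of worst-case cost at most $(1+\varepsilon)\gamma$ with $|g|\le1+\varepsilon$ for all constraints, or show that no feasible control tree has cost at most $\gamma$.

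The dynamics hold exactly, and all implied constants are absolute.

Suppose that bounds $0<\gamma_-<\gamma_+$ with $V^*<\gamma_+$ are given. Bisection over the levels $\gamma_-(1+\varepsilon)^k$ then finds cost at most $(1+\varepsilon)^2\max\{V^*,\gamma_-\}$, with the same constraint tolerance. It repeats the whole procedure $O(\log(2+\varepsilon^{-1}\log(\gamma_+/\gamma_-)))$ times. Hard constraints can be enforced by first replacing each $g$ by $(1+\varepsilon)g$. The comparison is then with the optimum of the tightened problem.

The proofs did not use that the data are the same at all nodes, which gives an application outside MPC. Let the variables of an $M\times M'$ matrix $A$ be the nodes of a given rooted tree of height $h$, such that the support of each row lies on a path from the root. Take each variable as a control, and take its ancestors and the constant $1$ as the state. Attach each residual $(Az-b)_k$ as a leaf below its deepest variable, or below the root if the row is zero. The unconstrained argument above then applies. So does Theorem 3.1, with $b$ treated as a reference.

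**Corollary 6.3 (Tree Sparse Chebyshev Approximation):** For such a matrix and any $b$, the problem $\min_z\|Az-b\|_\infty$ can be solved within a factor $1+\varepsilon$ in parallel time $\mathrm{poly}(h,\log(M+M'))/\varepsilon$, using $M+M'$ times that many exact real operations. Moreover, there are positive row weights, independent of $b$, for which weighted least squares is within a factor $1+\sqrt2\,h$ of the optimum.

## VII. Conclusion

In this note, we have shown that the scenario tree QCQP of closed-loop min–max MPC can be solved approximately by a number of sweeps that is polynomial in the horizon and the dimensions (Theorem 6.2). For the unconstrained problem, and for a given cost level in the constrained one, this number is independent of the numerical data. At fixed accuracy, dimensions and number of constraints, the total work is linear in the tree size up to polylogarithmic factors, and the parallel time is polylogarithmic. This gives a rigorous form to the efficiency anticipated in [1], by a different algorithm. We have also found that the price of a controller linear in scenario dependent references is of order $N^2n_u$.

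The result has limits. The tree itself remains exponentially large. The number of sweeps grows like $1/\varepsilon$, so the bound does not improve on interior-point methods at high accuracy, and its polynomial factors exceed $\sqrt{|\mathcal V|}$ for short horizons. Future work should address these factors, the effect of rounding errors, and the computation of the probabilities of Theorem 3.1 by few sweeps.
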